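\documentclass[reprint,amsmath,amssymb,aps]{revtex4-1}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{resource}{Resource Inequality}
\newtheorem{observation}{Observation}

\begin{document}

\title{Random access codes and non-local resources:\\
a short proof of the $1/n$ bound}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
An $(n\to1)$ RACBOX (RB) and one bit of communication, with shared randomness, yield a $B_n$-BOX, a generalized PR-BOX, together with an erasure channel. Chaturvedi, Paw{\l}owski and Horodecki showed that this resource inequality is tight. For a particular signaling RB, exact simulation and uniformly random inputs, the channel left over has capacity at most $1/n$. We give a short proof of this theorem for all $n\ge2$. It uses only a count of probabilities and the elementary properties of Shannon entropy, and it makes no assumption on how the communicated bit is used.\\
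We then prove the corresponding bound for their no-signaling RB (3) on $d$its, $d\ge3$, which returns a uniformly random wrong value whenever Bob does not enter Alice's output. Here an additional argument is given, since a step of the original proof fails.
\end{abstract}

\maketitle

\section{Introduction}

\noindent The box of Popescu and Rohrlich (PR) \cite{PR} carries no signal, yet it greatly increases the value of communication. With one PR and one transmitted bit, Bob can read whichever of Alice's two bits he likes \cite{vD,WW}. This task is the simplest random access code (RAC) \cite{ANTV}, and its $n$-bit version underlies the principle of information causality \cite{IC}.

To study the reverse conversion, Grudka \emph{et al.}\ \cite{GHHKP} introduced the RACBOX (RB), a box that becomes a RAC once a bit is sent. For two input bits they proved that a no-signaling RB is equivalent to a PR, while a certain signaling RB is not. Chaturvedi, Paw{\l}owski and Horodecki \cite{CPH} extended this to $n$ inputs, with a $B_n$-BOX in place of the PR. Their main quantitative result, Theorem~2 of \cite{CPH}, concerns the signaling RB assisted by one bit of communication. If these resources simulate a $B_n$-BOX exactly, on uniformly random inputs, then any channel obtained alongside it has capacity at most $1/n$.

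The earlier proofs first separate out the protocols in which Alice forwards the output of her box. For $n=2$, Ref.~\cite{GHHKP} then lists the possible channels, and also gives an entropic argument. Appendix~A of \cite{CPH} generalizes the latter. It passes through a guessing lemma, an inequality for multipartite mutual information, and a trade-off theorem between Bob's information about the transmitted symbol and about the answers he has to give.

Our proof needs neither the separation nor these three results. We fix the transmitted symbol and ask how much noise Bob receives. He receives two bits, the message and the output of his box. We show that their entropies, summed over his $n$ inputs, come to at least $2n-1$. This leaves $1/n$ bit for the channel.

Two ingredients are borrowed. That Bob's answers to all his questions together reveal Alice's input was used in \cite{PKPSB}. That each value of the message reveals either Alice's input or the output of her box was observed for $n=2$ in \cite{GHHKP}. Summing entropies over Bob's choices is also a familiar device for RACs, see e.g.\ \cite{IC,AS}. What we add is to apply these ideas with the transmitted symbol fixed, and to the message and the box output jointly.

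The paper has two parts. The first treats bits and contains the main proof (Theorem~\ref{main}), which depends on no other result. For completeness it also includes the other two binary theorems of \cite{CPH}, for which we claim no new idea. The second part treats $d$its. There we exhibit a protocol that the argument of \cite{CPH} misses, and prove that the bound holds nonetheless.

\section{The case of bits}

We first recall the resources of \cite{CPH} and then prove the relations between them. Throughout, $n\ge2$ and logarithms are to base $2$.

\subsection*{$(n\to1)$ RAC, $(n\to1)$ RB and $B_n$-BOX}

\noindent In an \emph{$(n\to1)$ RAC}, Alice enters bits $a=(a_0,\dots,a_{n-1})$, and Bob enters $b\in\{0,\dots,n-1\}$ and obtains $B=a_b$.

In an \emph{$(n\to1)$ RB}, Alice also obtains a bit $A$ and Bob also enters a bit $A'$. The law of $A$ does not depend on Bob's inputs, and $B=a_b$ is required only when $A'=A$. The RB is \emph{no-signaling} if, in addition, the law of $B$ does not depend on $a$.

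\begin{lemma}\label{ns}
In a no-signaling $(n\to1)$ RB, $A$ is uniform for all inputs and $B=a_b\oplus A\oplus A'$.
\end{lemma}
Let $p(\cdot|a)$ and $q(\cdot|b,A')$ be the laws of $A$ and $B$. Since $A=A'$ implies $B=a_b$,
\begin{equation}
p(A'|a)\le q(a_b|b,A').
\end{equation}
Both sides average to $1/2$ over uniform $a$ and $A'$, so equality always holds. Hence $B=a_b$ only when $A=A'$. Taking $b=0$ and $b=1$ shows that $p$ depends on $a$ only through $a_0$ and only through $a_1$, thus not at all. Averaging over $a$ now gives $p=1/2$. $\blacksquare$

\emph{The signaling RB} is the following box. For all inputs $A$ is uniform. If $A'=A$ then $B=a_b$, and otherwise $B$ is a fresh uniform bit. Uniformity of $A$ is the convention used in the proofs of \cite[App.~I\,D]{GHHKP} and \cite[App.~D]{CPH}. It cannot simply be dropped, because with constant $A$ the box would already be a RAC.

In a \emph{$B_n$-BOX}, Alice enters bits $x=(x_1,\dots,x_{n-1})$ and Bob enters $y\in\{0,\dots,n-1\}$. Their outputs $X,Y$ are uniform subject to
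\begin{equation}\label{corr}
X\oplus Y=x_y,\qquad x_0:=0 .
\end{equation}
The $B_2$-BOX is the PR.

\subsection*{Relationships}

\noindent The first two statements are proved with the wirings of \cite{GHHKP,CPH}.

\begin{theorem}\label{equiv}
A $B_n$-BOX and a no-signaling $(n\to1)$ RB simulate each other without communication.
\end{theorem}
Given the RB, enter $a=(0,x)$, $b=y$, $A'=0$, and output $X=A$, $Y=B$. Given the $B_n$-BOX, enter $x_i=a_i\oplus a_0$, $y=b$, and output $A=X\oplus a_0$, $B=Y\oplus A'$. By Lemma~\ref{ns} both simulations are exact. $\blacksquare$

Write c-bit for a bit sent from Alice to Bob and sr-bit for a shared random bit.

\begin{resource}\label{ri}
For every $(n\to1)$ RB,
\begin{equation}
\text{RB}+1\text{ c-bit}+1\text{ sr-bit}\ \ge\ B_n\text{-BOX}+\mathcal E ,
\end{equation}
where the channel $\mathcal E$ delivers a bit if $y=0$ and erases it otherwise.
\end{resource}
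To transmit $z$, Alice enters $a=(z,x)$, sends $A$, and outputs the shared bit $r$. Bob enters $b=y$ and $A'=A$. If $y=0$ he reads $B=z$ and outputs $r$. Otherwise he outputs $r\oplus B=r\oplus x_y$. $\blacksquare$

For uniform $y$ the capacity of $\mathcal E$ is $1/n$. We now show that no protocol does better with the signaling RB.

In a general protocol Alice holds $x$ and a channel input $z$, and Bob holds $y$. All coins used by either party are collected in a shared variable $s$, which can only help Bob. The variables $x,y,z,s$ are independent, and $z$ has an arbitrary law on a finite set.
\begin{enumerate}
\item Alice computes $a$ from $(x,z,s)$ and obtains $A$.
\item From $(x,z,s,A)$ she computes her output $X$ and a bit $m$, which she sends.
\item Bob computes $(b,A')$ from $(y,s,m)$ and obtains $B$.
\item From $(y,s,m,B)$ he computes $Y$ and the output of the channel $\Lambda$.
\end{enumerate}

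\begin{theorem}\label{main}
Let $x$ and $y$ be uniform. If a protocol using the signaling $(n\to1)$ RB and one c-bit satisfies (\ref{corr}) with certainty, then
\begin{equation}
I(z:y,s,m,B)\le\frac1n .
\end{equation}
Hence the capacity of $\Lambda$ is at most $1/n$.
\end{theorem}
Fix $z$ and $s$. Then $m$ and $X$ are functions of the pair $(x,A)$, which is uniform and independent of $y$. Let $B_i$ be the output of Bob's box when $y=i$. The answer he must then give is $Y_i=X\oplus x_i$, and he computes it by some function $f_{i,m}$. Thus
\begin{equation}\label{key}
Y_i=f_{i,m}(B_i),\qquad x_i=Y_i\oplus Y_0 .
\end{equation}
Each value $\mu$ taken by $m$ is of one of two kinds.
\begin{enumerate}
\item[(a)] It occurs with only one value of $A$. Then $P(m=\mu)\le1/2$.
\item[(b)] It occurs with more than one value of $A$. For each $i$, Bob's input $A'$ is fixed by $(i,\mu)$, so $\mu$ occurs at some pair $(x,A)$ with $A\ne A'$. At this pair $Y_i$ is fixed while $B_i$ takes every value, so $f_{i,\mu}$ is constant. By (\ref{key}), $\mu$ occurs with only one value of $x$. Then $P(m=\mu)\le2^{1-n}\le1/2$.
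\end{enumerate}
Since $m$ is a bit, all these bounds are equalities, and $H(m)=1$. In case (a), equality means that $x$ is still uniform given $m=\mu$. By (\ref{key}) and subadditivity,
\begin{equation}\label{sub}
\sum_{i=0}^{n-1}H(B_i|\mu)\ge\sum_{i=0}^{n-1}H(Y_i|\mu)\ge H(x|\mu)=n-1 .
\end{equation}
In case (b), equality means that $n=2$ and that $A$ is still uniform given $m=\mu$. Then $B_i$ is a fresh bit half of the time, so $H(B_i|\mu)\ge H(B_i|A,\mu)\ge1/2$, and the sum is again at least $n-1$. Therefore
\begin{equation}\label{noise}
\sum_{i=0}^{n-1}H(m,B_i)=n+\sum_{i=0}^{n-1}H(B_i|m)\ge2n-1 .
\end{equation}
Averaging over $z$ and $s$, and using that $z$ is independent of $(y,s)$, we obtain
\begin{align}
I(z:y,s,m,B)&=H(m,B|y,s)-H(m,B|y,s,z)\nonumber\\
&\le2-\frac{2n-1}{n}=\frac1n .\quad\blacksquare\label{end}
\end{align}

In particular the signaling RB alone cannot simulate a $B_n$-BOX, for the unused c-bit would then be a channel of capacity $1$.

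For $n=2$, Ref.~\cite{GHHKP} obtains the finer conclusion that $\Lambda$ is a post-processing of $\mathcal E$. That conclusion already fails for $n=3$. Let Alice enter $a_i=x_i\oplus X$, with $X$ chosen so that the majority of $a$ is $z$, and let her send $A$. Bob enters $b=y$, $A'=A$ and outputs $Y=B$. Then (\ref{corr}) holds and $B=z$ with probability $3/4$, whereas $\mathcal E$ lets him guess a uniform $z$ only with probability $2/3$.

\subsection*{$(2\to1)$ RBs needed for an $(n\to1)$ RAC}

\noindent Theorem~3 of \cite{CPH} follows at once from two older arguments. The protocol is van Dam's \cite{vD}, and the lower bound is the argument of Kaplan, Kerenidis, Laplante and Roland \cite[Lemma~1]{KKLR}.

\begin{theorem}\label{count}
One c-bit and $k$ no-signaling $(2\to1)$ RBs, used adaptively and in any order, can win an $(n\to1)$ RAC with certainty if and only if $k\ge n-1$.
\end{theorem}
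By Theorem~\ref{equiv} we may use PRs. For $1\le i\le n-1$, Alice enters $a_0\oplus a_i$ into the $i$th PR, and Bob enters $1$ exactly when $b=i$. She sends the XOR of $a_0$ and her outputs. Adding his outputs gives $a_b$.

Conversely, fix the coins of a perfect protocol. We may assume that Alice uses all $k$ boxes. For each $a$ consider the run in which all her outputs are $0$, which has positive probability. In this run each output of Bob is the product of the two inputs to that box. So her $k$ inputs and her message determine his answer for every $b$, and hence determine $a$. This gives $2^{k+1}\ge2^n$. $\blacksquare$

\section{The case of dits}

We now replace bits by elements of $\mathbb Z_d$, $d\ge3$. The indices $b,y$ keep their range.

\subsection*{$(n\to1,d)$ RBs and $B_n^d(\pm)$-BOX}

\noindent The outputs of a $B_n^d(\pm)$-BOX are uniform subject to $X\pm Y=x_y$. Ref.~\cite{CPH} considers three no-signaling RBs. In each of them $A$ is uniform, as the proof of Lemma~\ref{ns} shows it must be.
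\begin{itemize}
\item RB $(+)$ gives $B=a_b-A+A'$.
\item RB $(-)$ gives $B=a_b+A-A'$.
\item RB (3) gives $B=a_b$ if $A'=A$. Otherwise $B$ is uniform on the $d-1$ values different from $a_b$.
\end{itemize}
These rules are written out in \cite{CPH} for $A'=0$, and we use them for every $A'$. The probability of each wrong value in RB (3) is printed there as $1/d$, and normalization makes it $1/(d-1)$.

If one instead takes $B$ uniform on all of $\mathbb Z_d$ when $A'\ne A$, the box is signaling and the proof of Theorem~\ref{main} applies directly, with entropies in $d$its. The probability bounds become $1/d$ and $d^{1-n}$, and in case (b) one has $H(B_i|\mu)\ge1-1/d\ge1/2$.

\subsection*{Relationships}

\begin{theorem}
The $B_n^d(+)$-BOX, the $B_n^d(-)$-BOX, RB $(+)$ and RB $(-)$ all simulate each other without communication.
\end{theorem}
Negating $Y$ exchanges the first two, and negating $A$ and $A'$ exchanges the last two. RB $(+)$ with $a=(0,x)$, $b=y$, $A'=0$ is a $B_n^d(+)$-BOX. Conversely, take $x_i=a_i-a_0$, $y=b$, $A=X+a_0$ and $B=Y+A'$. $\blacksquare$

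Resource Inequality~\ref{ri} holds for $d$its with the same protocol, except that Alice outputs $-r$. For its tightness, Appendix~D of \cite{CPH} asserts that with RB (3) each value of the message determines $A$ or $x$. However, a wrong value of $B$ still tells Bob something about $a_b$, and the assertion fails.

\begin{observation}
For $n=2$, $d=3$, RB (3) and one communicated trit can simulate a $B_2^3(+)$-BOX with a message value that determines neither $A$ nor $x$.
\end{observation}
Let $\delta(t)$ be $1$ for $t=0$ and $0$ otherwise. For $x_1=0,1,2$ Alice enters $a=(0,0),(2,0),(0,2)$ respectively, so that
\begin{equation}
x_1=a_1-a_0=\delta(a_1)-\delta(a_0)\pmod 3 .
\end{equation}
She sends $m=0$ if $x_1=0$, and $m=A$ otherwise. Bob enters $b=y$, $A'=m$. If $m\ne0$ they output $X=-a_0$ and $Y=B$. If $m=0$, Bob outputs $Y=\delta(B)$, and Alice outputs $-\delta(a_0)$ if $A=0$ and $0$ if $A\neq0$. In the last case $x_1=0$ and $B\ne0$, so $X+Y=x_y$ always holds. A shared trit added to $X$ and subtracted from $Y$ makes the outputs uniform. The value $m=0$ occurs with every $A$ and with every $x_1$. $\blacksquare$

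The bound stated in Theorems~6 and~7 of \cite{CPH} is nevertheless true.

\begin{theorem}\label{dits}
Let $n\ge2$, $d\ge3$, and let $x$ and $y$ be uniform. If a protocol using RB (3) and one communicated $d$it satisfies $X+Y=x_y$ with certainty, then
\begin{equation}
I(z:y,s,m,B)\le\frac1n\log d .
\end{equation}
Hence the capacity of $\Lambda$ is at most $1/n$ $d$it.
\end{theorem}
The proof is in Appendix~A. It follows that of Theorem~\ref{main}, with a new estimate in place of case (b).

\section{Conclusions and Further Directions}

\noindent The $1/n$ bound expresses a simple constraint. When the signaling RB or RB (3) is used to simulate the non-local box exactly on uniform inputs, at least $2-1/n$ of the two symbols reaching Bob are noise for the channel. For bits this follows from a count of probabilities and subadditivity.

Exactness entered when we showed that Bob's answer cannot depend on fresh noise. It would be interesting to find a robust form of this step, which could give the trade-off between simulation error and capacity suggested in \cite{GHHKP}.

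\section*{Appendix A: proof of Theorem \ref{dits}}

Fix $z$ and $s$. As before, $Y_i=x_i-X$ satisfies
\begin{equation}\label{dkey}
Y_i=f_{i,m}(B_i),\qquad x_i=Y_i-Y_0 .
\end{equation}
Arrange the $d^n$ equally likely pairs $(x,A)$ as the cells of a table, with rows indexed by $A$ and columns by $x$. The values $\mu$ taken by $m$ partition the cells. Put $p_\mu=P(m=\mu)$ and define the weights and their score by
\begin{align}
w_i(\mu,\beta)&=d^2\,P(m=\mu,B_i=\beta),\\
S(\mu)&=\sum_{i,\beta}w_i(\mu,\beta)\log w_i(\mu,\beta).
\end{align}
Then $\sum_iH(m,B_i)=2n\log d-d^{-2}\sum_\mu S(\mu)$. By the computation (\ref{end}), it suffices to prove
\begin{equation}\label{goal}
\sum_\mu S(\mu)\le d^2\log d .
\end{equation}
Part~I shows that $S(\mu)\le d^2p_\mu\log d$ for every $\mu$ unless $(n,d)=(2,3)$. Part~II settles that case.

\subsection*{Part I}

Suppose $\mu$ lies in one row. Then $p_\mu\le1/d$, and given $m=\mu$ the input $x$ is uniform on $d^np_\mu$ values. As in (\ref{sub}), $\sum_iH(B_i|\mu)\ge\log(d^np_\mu)$. Hence
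\begin{align}
S(\mu)&=d^2p_\mu\Big[n\log(d^2p_\mu)-\sum_iH(B_i|\mu)\Big]\nonumber\\
&\le d^2p_\mu\log\big(d^np_\mu^{\,n-1}\big)\le d^2p_\mu\log d .\label{row}
\end{align}

Suppose $\mu$ meets several rows. For each $i$ it has a cell in which $A$ differs from Bob's input $A'$. There $B_i$ takes $d-1$ values, on which $f_{i,\mu}$ must be constant. So each $f_{i,\mu}$ takes at most two values, and by (\ref{dkey}) the event $\{m=\mu,\,B_i=\beta\}$ allows at most $2^{n-1}$ values of $x$. For each such value $\xi$,
\begin{equation}\label{atom}
P(x=\xi,\,m=\mu,\,B_i=\beta)\le d^{1-n}\cdot d^{-1}.
\end{equation}
Indeed, $\xi$ fixes Alice's input to the box, $(i,\mu)$ fixes Bob's, and for fixed inputs RB (3) outputs $\beta$ with probability $1/d$. Thus all weights of $\mu$ are at most $W=2(2/d)^{n-2}$, and $S(\mu)\le d^2p_\mu\log W^n$.

For $n\ge4$ we have $W<1$. For $n=3$ we have $W^3\le64/27<d$. For $n=2$ and $d\ge4$ we have $W^2=4\le d$. This proves (\ref{goal}) unless $(n,d)=(2,3)$.

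\subsection*{Part II}

Let $n=2$, $d=3$, and let $\mu$ have $k$ cells. If it lies in one row, (\ref{row}) gives $S(\mu)\le k\log k$. If it meets several rows, we claim that either $S(\mu)\le3k/2$, or $S(\mu)=8$ and $\mu$ is a \emph{cross}, the union of a row and a column.

Each $f_{i,\mu}$ takes at most two values, so the answer pairs $(Y_0,Y_1)$ of the cells of $\mu$ occupy $j\le k$ of the four corners of a square. Each corner determines $x$.

Suppose $j\le3$. Group the terms of $S(\mu)$ by $i$ and $v=f_{i,\mu}(\beta)$, that is, by the side $\{Y_i=v\}$ of the square. The weights of this side sum to $9P(m=\mu,Y_i=v)$. The sum is at most $3$ by (\ref{atom}), because on this event each of the three values of $B_{1-i}$ determines $x$. Also by (\ref{atom}), each weight is at most the number of occupied corners on the side. A side with at most one occupied corner therefore contributes at most $0$. A side with two contributes at most $2$, because $w\log w\le2\max(w-1,0)$ on $[0,2]$ and the excesses of its weights over $1$ total at most $1$. At most $j-1$ sides have two occupied corners, so $S(\mu)\le2(j-1)\le3k/2$.

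Suppose $j=4$. Each $f_{i,\mu}$ takes one value at a single point, which we call the rare answer, and another value at the remaining two points. When $A\ne A'$, the output $B_i$ takes two values with the same answer, so a rare answer requires $A=A'$. As the corner with two rare answers occurs, Bob uses the same $A'$ for both $i$. The three corners containing a rare answer then fill the row $A=A'$. The other cells of $\mu$ all belong to the fourth corner, so they lie in one column and $k\in\{4,5\}$. For each $i$ the three weights are
\begin{equation}
2,\qquad 1+\frac{k-3}{2},\qquad\frac{k-3}{2}.
\end{equation}
For $k=4$ this gives $S(\mu)=3\log3<6$. For $k=5$ it gives $S(\mu)=8$, and $\mu$ is a cross. The claim follows.

If there is no cross, every message satisfies $S(\mu)\le k\log3$, since $3/2<\log3$, and (\ref{goal}) holds. If there is a cross, the other four cells form a $2\times2$ array, which contains neither a full row nor a cross. The other messages then satisfy $S(\mu)\le3k/2$, and
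\begin{equation}
\sum_\mu S(\mu)\le8+6<9\log3 ,
\end{equation}
because $2^{14}<3^9$. $\blacksquare$

\end{document}
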